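# Finding Second-Order Stationary Points in Stochastic Optimization with Optimal Quantum and Classical Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many stochastic oracle queries are needed to find an $(\epsilon,\gamma)$-second-order stationary point (SOSP) of a smooth nonconvex function on $\mathbb R^d$. Such a point has gradient norm at most $\epsilon$ and no Hessian eigenvalue below $-\gamma$. We give a quantum algorithm that uses $\tilde O(\sqrt d(\epsilon^{-2}+\gamma^{-4}))$ queries. At the standard tolerance $\gamma\asymp\sqrt\epsilon$, we prove that the quantum complexity is $\tilde\Theta(\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-3}\})$ in every dimension $d\gtrsim\log^2(1/\epsilon)$. The best earlier quantum bound, $\tilde O(\sqrt d\,\epsilon^{-5/2})$, guaranteed only a small gradient. The classical version of our method uses $\tilde O(\epsilon^{-3}+\gamma^{-5})$ stochastic gradients and Hessian–vector products. This is optimal for every relation between $\epsilon$ and $\gamma$, and closes the gap left by Arjevani et al. (2020). Both algorithms use a gradient estimator that is refreshed, at each length scale, only after the iterate has been displaced by that length.

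## 1 Introduction

Most learning problems are solved from noisy derivatives of a nonconvex objective $F$. For classical algorithms, the cost of reaching $\|\nabla F(x)\|\le\epsilon$ is well understood. Variance reduction uses $O(\epsilon^{-3})$ queries (Fang et al., 2018), and this is optimal (Arjevani et al., 2023).

A small gradient does not exclude a saddle point, so one usually also asks that $\nabla^2F(x)\succeq-\gamma I$. In problems such as orthogonal tensor decomposition, this second condition is what separates solutions from spurious stationary points (Ge et al., 2015). Its cost has remained open in two models.

**Table 1.** Query bounds, omitting logarithms and problem constants.

| Method | Queries | Bound | SOSP |
|---|---|---|---|
| Q-SPIDER (Sidford & Zhang, 2023) | Quantum | $O(\sqrt d\,\epsilon^{-5/2})$ | No |
| Zhang & Li (2023), high dimension | Quantum | $\Omega(\epsilon^{-3})$ | – |
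| Theorem 1 | Quantum | $O(\sqrt d(\epsilon^{-2}+\gamma^{-4}))$ | Yes |
| Theorem 2 | Quantum | $\Omega(\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-3}\})$ | – |
| Fang et al. (2018), Arjevani et al. (2020) | Classical | $O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$ | Yes |
| Theorems 3 and 4 | Classical | $\Theta(\epsilon^{-3}+\gamma^{-5})$ | Yes |

In the quantum model, Sidford and Zhang (2023) showed that small gradients can be found faster when the dimension is moderate. We know of no published counterpart for SOSPs, and the known nonconvex lower bounds need dimensions at which the speedup has already vanished. In the classical model, Arjevani et al. (2020) proved the lower bound $\Omega(\epsilon^{-3}+\gamma^{-5})$. Their upper bound has an extra term $\epsilon^{-2}\gamma^{-2}$, which dominates when $\epsilon^{2/3}\ll\gamma\ll\epsilon^{1/2}$.

Our contributions are the following.

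1. **Optimal quantum complexity.** We find an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP, where $\rho$ is the Lipschitz constant of the Hessian, with $\tilde O(\sqrt d\,\epsilon^{-2})$ queries. We prove a matching lower bound for $\log^2(1/\epsilon)\lesssim d\le\epsilon^{-2}$. In larger dimensions there is no polynomial quantum advantage.
2. **Optimal quantum search for negative curvature.** The main subroutine returns a classical direction of negative curvature after $\tilde O(\sqrt d/\gamma)$ queries. This is optimal for $1\ll d\le\gamma^{-2}$.
3. **Optimal classical complexity.** We remove the term $\epsilon^{-2}\gamma^{-2}$. We also replace the almost-sure bound on the Hessian noise, which the earlier algorithms assume, by a second-moment bound.

## 2 Preliminaries

### 2.1 Second-Order Stationary Points

Norms are Euclidean for vectors and operator norms for matrices and tensors. The variance of a random vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$. The notation $\tilde O$ hides polylogarithmic factors in $d$, in ratios of the problem parameters, and in inverse failure probabilities.

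**Assumption 1.** $F:\mathbb R^d\to\mathbb R$ satisfies $F(0)-\inf F\le\Delta$, and $\nabla^2F$ is $\rho$-Lipschitz.

**Definition 1.** A point $x$ is an $(\epsilon,\gamma)$-SOSP if $\|\nabla F(x)\|\le\epsilon$ and $\nabla^2F(x)\succeq-\gamma I$.

**Definition 2.** A *curvature search* at $x$ is correct if it returns a unit vector $w$ with $w^\top\nabla^2F(x)w\le-\gamma/2$, or if it returns $\bot$ and $\nabla^2F(x)\succeq-\gamma I$.

### 2.2 Classical and Quantum Stochastic Oracles

Oracle answers depend on a random seed $\omega$.

**Assumption 2.** The stochastic gradient $g(x,\omega)$ has mean $\nabla F(x)$ and variance at most $\sigma^2$.

**Assumption 3.** One of the following holds.

- **(H)** The oracle also returns products $H(x,\omega)v$, where $\mathbb EH(x,\omega)=\nabla^2F(x)$ and $\mathbb E\|H(x,\omega)v\|^2\le\ell^2\|v\|^2$ for all $v$.
- **(S)** Seeds can be reused, and $\mathbb E\|g(x,\omega)-g(y,\omega)\|^2\le\ell^2\|x-y\|^2$.

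Condition (H) covers the model of Arjevani et al. (2020), with $\ell^2$ the sum of the squared smoothness constant and the Hessian variance. Condition (S) is the model of Q-SPIDER. Each implies $\|\nabla^2F\|\le\ell$.

Each also provides a *difference sample*, with mean $\nabla F(x)-\nabla F(y)$ and variance at most $\ell^2\|x-y\|^2$. Under (S) it is $g(x,\omega)-g(y,\omega)$. Under (H) it is $H(y+\tau(x-y),\omega)(x-y)$, with $\tau$ uniform on $[0,1]$.

A classical query under (H) uses a fresh seed. A quantum query is a unitary, or its inverse, that is controlled on the query arguments and the seed and writes the answer into another register. The algorithm can prepare the seed distribution in superposition. As in Sidford and Zhang (2023), registers may hold real vectors and only queries are counted.

By increasing $\sigma$, $\ell$ and $\Delta$ if necessary, we assume $\epsilon\le\sigma$, $\gamma\le\ell$, $\epsilon^2\le\ell\Delta$ and $\gamma^3\le\rho^2\Delta$.

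## 3 Challenges

In this section all problem constants equal one. The usual method alternates about $\epsilon^{-2}$ gradient steps with about $\gamma^{-3}$ steps of length $\gamma$ along directions of negative curvature.

Faster gradient estimates alone cannot give the optimal quantum rate. A classical curvature search costs $\gamma^{-2}$, so the searches cost $\epsilon^{-5/2}$ in total when $\gamma=\sqrt\epsilon$. Inserting quantum mean estimation into the power method does not immediately help, because $1/\gamma$ products of accuracy $\gamma$ cost $\sqrt d\,\gamma^{-2}$. The whole search must cost about as much as one product. Moreover, a random starting vector has overlap about $d^{-1/2}$ with the target eigenvector, and an error that is small only in norm can erase this overlap.

In the classical model, the difficulty is to maintain the gradient estimate during curvature steps. A recursive estimator with a refresh period pays about $\epsilon^{-2}$ per unit of distance travelled. The curvature steps travel a distance $\gamma^{-2}$, which produces the extra term.

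For the quantum lower bound, standard hard functions use new dimensions for every stage. We need $1/\epsilon$ stages, each as hard as a mean estimation problem in almost $d$ dimensions. The stages must therefore share coordinates without creating stationary points.

## 4 Main Theory

Algorithm 1 is the outer loop in both models. It obtains gradients from Algorithm 2.

> **Algorithm 1: Outer loop.**
> Set $T_1=\lceil80\ell\Delta/\epsilon^2\rceil$, $T_2=\lceil120\rho^2\Delta/\gamma^3\rceil$, $x=0$ and $n_1=n_2=0$. Start a tracker for $G=\nabla F$ with $s=\sigma$ and $a=\epsilon/4$. While $n_1<T_1$ and $n_2<T_2$:
> 1. Let $b=\mathrm{Track}(x)$.
> 2. If $\|b\|>3\epsilon/4$, set $x\leftarrow x-\frac{\epsilon}{2\ell}\frac b{\|b\|}$ and increment $n_1$.
> 3. Otherwise run a curvature search at $x$. If it returns $\bot$, **output** $x$. If it returns $w$, draw a uniform sign $\xi$, set $x\leftarrow x+\xi\frac\gamma\rho w$, and increment $n_2$.

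The tracker works for any vector field $G$ that admits two kinds of unbiased samples, each costing $O(1)$ queries. Samples of $G(x)$ must have variance at most $s^2$ at the visited points. Samples of $G(x)-G(y)$ must have variance at most $\ell^2\|x-y\|^2$. Means are estimated by Lemma 5 in Appendix C.

> **Algorithm 2: Track$(x)$, with accuracy $a\le s$.**
> Let $J=1+\lceil\log_2(s/a)\rceil$ and $r_j=2^{-j}s/\ell$. The state consists of anchors $y_0,\dots,y_J$ and vectors $b_0,\dots,b_J$.
> 1. On the first call let $j=0$. On later calls let $j$ be the least index below $J$ with $\|x-y_j\|>r_j$, or $j=J$ if there is none.
> 2. Let $b_j$ be a new estimate, to accuracy $a/(J+1)$, of $G(x)$ if $j=0$ and of $G(x)-G(y_{j-1})$ otherwise.
> 3. Set $y_j=\dots=y_J=x$ and $b_{j+1}=\dots=b_J=0$. Return $b_0+\dots+b_J$.

### 4.1 Key Idea and Proof Strategy

**(i) Pay for displacement.** An expensive estimate is recomputed only when the iterate is far from the corresponding anchor. The cost therefore depends on the shape of the trajectory.

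**Lemma 1.** *Fix a unit vector $u$ and $\delta\in(0,1)$. Call Algorithm 2 on at most $T$ adaptively chosen points $x_t$.*

*(a) With quantum estimates, with probability at least $1-\delta$ every error $e_t=\mathrm{Track}(x_t)-G(x_t)$ satisfies $\|e_t\|\le a$ and $|\langle u,e_t\rangle|\le a/\sqrt d$. If the path has length at most $P$, the number of queries is*
$$\tilde O\Big(\sqrt d\Big(T+\frac{s+\ell P}a\Big)\Big).$$

*(b) With classical estimates, with probability at least $1-\delta$ every error has norm at most $a$. Suppose $x_t=A_t+M_t$, where the path $A$ has length at most $P$ and $M$ is a martingale with $\sum_t\|M_{t+1}-M_t\|^2\le V$. Then the expected number of queries is*
$$\tilde O\Big(T+\frac{s^2+s\ell P+\ell^2V}{a^2}\Big).$$

**(ii) The power method has a short path.** Although it takes about $\ell/\gamma$ steps, its normalized iterates travel only a polylogarithmic distance, even with errors. By Lemma 1(a), all of its products together cost about as much as the first.

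**(iii) Curvature steps diffuse.** Because their signs are random, $k$ of them displace the iterate by about $\sqrt k$ step lengths. Lemma 1(b) charges them by their squared lengths.

### 4.2 SOSP with Quantum Queries

> **Algorithm 3: Quantum curvature search at $x$.**
> Set $\theta=\gamma/\ell$, $a=\gamma/128$, $r=a/(\rho\sqrt d)$, $\Lambda=22\ln(2\sqrt d)$ and $P=\Lambda\sqrt{1+\ln(4\Lambda/\theta)}$. Perform $O(\log(2/\delta))$ independent runs of the following, and return $\bot$ if none returns a vector.
> 1. Draw $v_0$ uniformly from the unit sphere. Start a tracker for $G(v)=(\nabla F(x+rv)-\nabla F(x))/r$ with $s=\ell$ and accuracy $a$.
> 2. For $t=0,1,\dots$, let $h_t=\mathrm{Track}(v_t)/\ell$. If $\langle v_t,h_t\rangle\le-5\theta/8$, **return** $v_t$. Otherwise let $v_{t+1}$ be a unit vector nearest to $v_t-h_t/4$.
> 3. Abandon the run as soon as $t+1>4\Lambda/\theta$ or the path $v_0,\dots,v_{t+1}$ is longer than $P$.

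**Lemma 2.** *Under Assumptions 1 and 3, Algorithm 3 is correct with probability at least $1-\delta$ and uses $\tilde O(\sqrt d\,\ell/\gamma)$ queries. Conversely, if $d$ and $\ell/\gamma$ exceed an absolute constant, every quantum curvature search that is correct with probability $2/3$ on quadratic functions needs $\Omega(\frac\ell\gamma\min\{\sqrt d,\frac\ell\gamma\})$ queries.*

**Theorem 1.** *Under Assumptions 1–3, the quantum version of Algorithm 1 outputs an $(\epsilon,\gamma)$-SOSP with probability at least $2/3$. Its number of queries is*
$$\tilde O\Big(\sqrt d\Big(\frac\sigma\epsilon+\frac{\ell\Delta}{\epsilon^2}+\frac{\ell\Delta\rho^2}{\gamma^4}\Big)\Big).$$

At $\gamma=\sqrt{\rho\epsilon}$ the last two terms coincide, so the curvature guarantee costs only logarithmic factors.

**Theorem 2.** *Fix $\Delta,\ell,\rho,\sigma>0$. There are $c,C>0$ such that the following holds for all small enough $\epsilon$ and all $d\ge C\log^2(1/\epsilon)$. Suppose a quantum algorithm finds $x$ with $\|\nabla F(x)\|\le\epsilon$, with probability $2/3$, on every instance satisfying Assumptions 1 and 2, (H) and (S). Then its worst-case number of queries is at least*
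$$c\,\epsilon^{-2}\min\Big\{\sqrt{d/\log(1/\epsilon)},\ \epsilon^{-1}\Big\}.$$

**Remark 1.** Let $\gamma\ge\sqrt{\rho\epsilon}$ and $d\ge C\log^2(1/\epsilon)$. For $d\le\epsilon^{-2}$, Theorems 1 and 2 match up to logarithms under either (H) or (S). Together with Theorem 3, they give $\tilde\Theta(\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-3}\})$ under (H) with no upper limit on $d$. We do not prove that Theorem 1 is tight when $\gamma\ll\sqrt{\rho\epsilon}$.

### 4.3 SOSP with Classical Queries

Here the curvature search is Oja's method.

**Lemma 3.** *Under (H), a classical curvature search can be made correct with probability at least $1-\delta$ using $\tilde O(\ell^2/\gamma^2)$ queries.*

**Theorem 3.** *Under Assumptions 1 and 2 and (H), the classical version of Algorithm 1 outputs an $(\epsilon,\gamma)$-SOSP, with probability at least $2/3$, within*
$$\tilde O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\Delta\ell\sigma}{\epsilon^3}+\frac{\Delta\ell^2}{\epsilon^2\gamma}+\frac{\Delta\ell^2\rho^2}{\gamma^5}\Big)$$
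*queries. Since $\epsilon^{-2}\gamma^{-1}\le\epsilon^{-3}+\gamma^{-3}$, this is $\tilde O(\epsilon^{-3}+\gamma^{-5})$ for fixed $\Delta,\ell,\rho,\sigma$.*

The matching lower bound is due to Arjevani et al. (2020). They prove it for zero-respecting algorithms and remark that it extends to randomized ones. Our algorithm is not zero-respecting, so we include a proof of the extension.

**Theorem 4.** *Fix $\Delta,\ell,\rho,\sigma>0$. For small enough $\epsilon$ and $\gamma$, and in dimension polynomial in $1/\epsilon$ and $1/\gamma$, every randomized algorithm for the task of Theorem 3 needs $\Omega(\epsilon^{-3}+\gamma^{-5})$ queries.*

**Remark 2.** Up to logarithms, the smallest curvature tolerance available at the first-order cost $\epsilon^{-3}$ is therefore $\gamma=\epsilon^{3/5}$. The earlier algorithms reached only $\gamma=\epsilon^{1/2}$ at that cost.

## 5 Conclusion

We determined, up to logarithms, the classical complexity of finding an SOSP for all tolerances and the quantum complexity at the standard tolerance. Both upper bounds come from charging gradient estimation to the displacement of the iterates. The quantum complexity for $\gamma\ll\sqrt{\rho\epsilon}$ remains open.

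## Impact Statement

The results are theoretical. They count oracle queries and make no claim about running time on existing hardware.

## References

- Allen-Zhu (2018). Natasha 2: Faster non-convex optimization than SGD. *NeurIPS*.
- Arjevani, Carmon, Duchi, Foster, Sekhari, Sridharan (2020). Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Arora, Bassily, González, Guzmán, Menart, Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*.
- Asi, Feldman, Koren, Talwar (2021). Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*.
- Bennett, Bernstein, Brassard, Vazirani (1997). Strengths and weaknesses of quantum computing. *SIAM J. Comput.*
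- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Chen, Gilyén, de Wolf (2025). A quantum speed-up for approximating the top eigenvectors of a matrix. *SODA*.
- Cornelissen, Hamoudi, Jerbi (2022). Near-optimal quantum algorithms for multivariate mean estimation. *STOC*.
- Fang, Li, Lin, Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Ganesh, Liu, Oh, Thakurta (2023). Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. *NeurIPS*.
- Garg, Kothari, Netrapalli, Sherif (2021). No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*.
- Ge, Huang, Jin, Yuan (2015). Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*.
- Gilyén, Arunachalam, Wiebe (2019a). Optimizing quantum optimization algorithms via faster quantum gradient computation. *SODA*.
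- Gilyén, Su, Low, Wiebe (2019b). Quantum singular value transformation and beyond. *STOC*.
- Gong, Zhang, Li (2022). Robustness of quantum algorithms for nonconvex optimization. arXiv:2212.02548.
- Hardt, Price (2014). The noisy power method: A meta algorithm with applications. *NeurIPS*.
- Jain, Jin, Kakade, Netrapalli, Sidford (2016). Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*.
- Jordan (2005). Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*
- Luo, Liu, Allcock, Zhang, Lui (2026). Quantum speedups for stochastic optimization with heavy-tailed noise. arXiv:2607.25492.
- Marsden, O'Carroll, Sidford, Zhang (2025). Isotropic noise in stochastic and quantum convex optimization. *NeurIPS*.
- O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Ou, Paudice, Wang (2026). Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
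- Sidford, Zhang (2023). Quantum speedups for stochastic optimization. *NeurIPS*.
- Špalek (2008). The multiplicative quantum adversary. *CCC*.
- Zhang, Leng, Li (2021). Quantum algorithms for escaping from saddle points. *Quantum*.
- Zhang, Li (2023). Quantum lower bounds for finding stationary points of nonconvex functions. *ICML*.
- Zhou, Liu, Suzuki (2026). Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
- Zhou, Xu, Gu (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

## A Related Work

**Classical SOSP.** Alternating gradient steps with randomly signed curvature steps is standard (Allen-Zhu, 2018; Fang et al., 2018; Arjevani et al., 2020). The second-moment argument in Lemma 3 follows known analyses of Oja's method (Jain et al., 2016).

**Variance reduction.** Nested reference points appear in Zhou et al. (2018). Tree-structured gradient estimators come from private optimization (Asi et al., 2021; Arora et al., 2023). Ganesh et al. (2023) trigger a refresh by the accumulated squared step lengths. Algorithm 2 uses the net displacement at each scale, which lets it benefit from cancellation between steps.

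**Quantum algorithms.** Sidford and Zhang (2023) and Luo et al. (2026) treat first-order stationarity with stochastic oracles. Zhang et al. (2021) and Gong et al. (2022) escape saddle points with exact or uniformly accurate oracles.

Lemma 5(b) is a Gaussian-state version of the estimator of Cornelissen et al. (2022), which builds on Jordan (2005). Marsden et al. (2025) also obtain quantum estimates with isotropic errors. Directional error bounds for the power method are due to Hardt and Price (2014), and Chen et al. (2025) use them with quantum access to matrix entries. The new step in Lemma 2 is the bound on the path length.

**Lower bounds.** Ou et al. (2026) and Zhou et al. (2026) prove classical lower bounds for exact oracles in fixed dimension. The former hide a descent path by a recursive construction. Our function is also recursive, but each of its stages hides a high-dimensional key behind noise.

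The noise adapts the instances of Cornelissen et al. (2022). The hybrid argument follows Bennett et al. (1997), Garg et al. (2021) and Zhang and Li (2023). Lemma 6 uses a potential in the style of Špalek (2008). Theorem 4 combines the chain of Arjevani et al. (2020) with a random rotation, as in Carmon et al. (2020).

## B Proof

### B.1 Proof of Lemma 1

Give each mean estimate failure probability $\delta/T$. After every call, $b_0$ estimates $G(y_0)$, each later $b_i$ estimates $G(y_i)-G(y_{i-1})$, and $y_J$ is the current point. The sum telescopes. The output error is thus a sum of at most $J+1$ estimation errors, and Lemma 5 gives the accuracy claims.

A call at level $j\ge1$ has $\|x-y_{j-1}\|\le r_{j-1}$. Hence its samples have variance at most $(2\ell r_j)^2$. The same bound holds for $j=0$, since $s=\ell r_0$. At level $J$ the variance is at most $a^2$.

For $j<J$, let $N_j$ count the calls at level $j$, excluding the first call to the tracker. By Lemma 5, the quantum and classical costs are, respectively,
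$$\tilde O\Big(\sqrt d\Big(T+\frac sa+\sum_{j<J}N_j\frac{\ell r_j}a\Big)\Big),\qquad \tilde O\Big(T+\frac{s^2}{a^2}+\sum_{j<J}N_j\frac{\ell^2r_j^2}{a^2}\Big).$$

Fix $j<J$, and let $\tau_0<\tau_1<\cdots$ be the times at which $y_j$ is reset. Every call counted by $N_j$ occurs at some $\tau_{i+1}$ with $\|x_{\tau_{i+1}}-x_{\tau_i}\|>r_j$. In case (a) this gives $N_jr_j\le P$, which proves the claim.

In case (b), on each such interval either $A$ or $M$ is displaced by more than $r_j/2$. The $\tau_i$ are stopping times. We cap them at $T$ and keep $M$ constant after the last call. Orthogonality of martingale increments gives $\mathbb E\sum_i\|M_{\tau_{i+1}}-M_{\tau_i}\|^2\le V$. Therefore
$$\mathbb EN_j\le\frac{2P}{r_j}+\frac{4V}{r_j^2}.$$
Substituting this and using $\sum_jr_j\le2s/\ell$ proves (b). ∎

### B.2 Proof of Lemma 2

**Upper bound.** Difference samples divided by $r$ supply what the tracker needs. By Lemma 1(a) and the abandonment rule, each run costs $\tilde O(\sqrt d/\theta)$ queries.

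Let $B=\nabla^2F(x)/\ell$. Let $\lambda$ be its least eigenvalue and $u$ a corresponding unit eigenvector. For unit $v$ we have $\|G(v)-\ell Bv\|\le\rho r/2\le a/\sqrt d$. Write $h_t=Bv_t+e_t$ and $\kappa=\theta/32$. With probability at least $1-\delta/2$, in all runs and at all times,
$$\|e_t\|\le\kappa,\qquad|\langle u,e_t\rangle|\le\frac\kappa{2\sqrt d}.\tag{1}$$
Assume (1), and put $q_t=v_t^\top Bv_t$. A returned vector has $q_t\le-\theta/2$. At any time without a return, $q_t>-3\theta/4$.

It remains to show that a vector is returned when $\lambda<-\theta$. By Lemma 4, with probability at least $1-\delta/2$ some run has $|\langle u,v_0\rangle|\ge1/(2\sqrt d)$. Suppose this run does not return at times $0,\dots,T-1$. Put $D_t=q_t-\lambda\in[0,2]$. For $t<T$ we have $D_t\ge\theta/4$, and so $\kappa\le D_t/8$.

*Number of steps.* The matrix $A=I-B/4$ is positive definite, with top eigenvalue $\alpha=1-\lambda/4\le5/4$. Hence
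$$\|Av_t\|^2\le\alpha\,v_t^\top Av_t=\alpha(\alpha-D_t/4)\le(\alpha-D_t/8)^2.$$
Suppose $|\langle u,v_t\rangle|\ge1/(2\sqrt d)$. Since $v_{t+1}$ is the normalization of $Av_t-e_t/4$, (1) gives
$$\frac{|\langle u,v_{t+1}\rangle|}{|\langle u,v_t\rangle|}\ge\frac{\alpha-\kappa/4}{\alpha-D_t/8+\kappa/4}\ge\frac{\alpha-D_t/32}{\alpha-3D_t/32}\ge1+\frac{D_t}{20}\ge e^{D_t/22}.$$
By induction this holds for all $t<T$. The overlap never exceeds one, so
$$\sum_{t<T}D_t\le\Lambda,\qquad T\le4\Lambda/\theta.\tag{2}$$

*Length of the path.* Put $\zeta_t=v_{t+1}-v_t$. The vector $v_{t+1}$ is at least as close to $v_t-h_t/4$ as $v_t$ is. Expanding the squares gives $\langle h_t,\zeta_t\rangle\le-2\|\zeta_t\|^2$. Consequently
$$q_{t+1}-q_t=2\langle Bv_t,\zeta_t\rangle+\zeta_t^\top B\zeta_t\le-3\|\zeta_t\|^2+2\kappa\|\zeta_t\|\le-2\|\zeta_t\|^2+\kappa^2.$$
Multiply by $t+1$ and sum by parts. Using $D_T\ge0$ and (2),
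$$2\sum_{t<T}(t+1)\|\zeta_t\|^2\le\sum_{t<T}D_t+\kappa^2T^2\le\Lambda+\frac{\Lambda^2}{64}\le2\Lambda^2.$$
By Cauchy–Schwarz, $\sum_{t<T}\|\zeta_t\|\le\Lambda\sqrt{1+\ln T}\le P$. The run is therefore never abandoned, and by (2) it must return.

**Lower bound.** Use the hidden key $u\in\mathbb R^m$ and its samples $\hat u$ from Lemma 6, with
$$m=\min\{d-1,\lfloor\ell^2/(3\gamma^2)\rfloor\},\qquad N=\lfloor\ell^2/(3\gamma^2m)\rfloor.$$
Let $e_0$ be one further coordinate vector. Take quadratic sample functions with Hessian $\frac32\gamma(e_0\hat u^\top+\hat ue_0^\top)$. They satisfy (H) and (S), and the mean Hessian has least eigenvalue $-3\gamma/2$.

Let a correct answer have components $w_0\in\mathbb R$ and $w'\in\mathbb R^m$. Then $\langle u,-w_0w'\rangle\ge1/6\ge\|w_0w'\|/3$. By Lemma 6, producing it takes $\Omega(m\sqrt N)$ queries, which is the stated bound. ∎

### B.3 Proof of Lemma 3

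Keep the notation $B,\lambda,u,\theta$. Put
$$\Lambda'=3+\ln(4\sqrt d),\qquad\eta=\frac\theta{1600\Lambda'},\qquad T=\Big\lfloor\frac1{100\eta^2}\Big\rfloor.$$
A run draws a uniform unit vector $v_0$. For $t<T$, it lets $v_{t+1}$ be the normalization of $(I-\eta B_t)v_t$, where $B_t=H(x,\omega_t)/\ell$. If this vector is zero, it keeps $v_t$.

The run then picks a uniform $t<T$ and estimates $q_t=v_t^\top Bv_t$ within $\theta/8$ by Lemma 5(a). It returns $v_t$ if the estimate is at most $-5\theta/8$. When the estimate is accurate, a returned vector is correct, and $v_t$ is returned whenever $q_t\le-3\theta/4$.

Suppose $\lambda<-\theta$. Put $\alpha=1-\eta\lambda=\|I-\eta B\|$ and $\Pi=(I-\eta B_{T-1})\cdots(I-\eta B_0)$. Then
$$\mathbb E\,\Pi u=\alpha^Tu,\qquad\mathbb E\|\Pi u\|^2\le(\alpha^2+\eta^2)^T\le e^{0.01}\alpha^{2T}.$$
By Chebyshev's inequality, $\|\Pi\|\ge\alpha^T/2$ with probability at least $0.95$. Apply Lemma 4 to a top right singular vector of $\Pi$, which is independent of $v_0$. With probability at least $0.17$,
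$$\ln\|\Pi v_0\|\ge T\ln\alpha-\ln(4\sqrt d)\ge-\eta T\lambda-0.005-\ln(4\sqrt d).$$

In the other direction, $\ln(1+z)\le z$ gives $\ln\|\Pi v_0\|\le-\eta\sum_tq_t+Z$, where
$$Z=\eta\sum_t(q_t-v_t^\top B_tv_t)+\frac{\eta^2}2\sum_t\|B_tv_t\|^2.$$
The first sum is a martingale, so $\mathbb E|Z|\le\eta\sqrt T+\eta^2T/2\le0.105$. Thus $\Pr(Z>2)\le0.06$.

With probability at least $0.1$, the nonnegative numbers $q_t-\lambda$ therefore have average at most $\Lambda'/(\eta T)\le\theta/8$. In that case $q_t\le-3\theta/4$ for at least half of the indices. Hence $O(\log(2/\delta))$ runs suffice, and we return $\bot$ if none returns a vector. ∎

### B.4 Proof of Theorems 1 and 3

**Correctness.** Choose the subroutine failure probabilities to sum to at most $1/10$. If no subroutine errs, any output is an $(\epsilon,\gamma)$-SOSP.

In a gradient step with an accurate estimate, $\langle\nabla F(x),b/\|b\|\rangle\ge\epsilon/2$. By smoothness, $F$ decreases by at least $\epsilon^2/(8\ell)$. In a curvature step with a correct $w$, the linear term averages to zero. With $h=\gamma/\rho$,
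$$\mathbb E_\xi F(x+\xi hw)-F(x)\le-\frac{\gamma h^2}4+\frac{\rho h^3}6=-\frac{\gamma^3}{12\rho^2}.$$

Stop the process at termination or at the first subroutine error, before the erroneous answer is used. Put
$$Y=\frac{\epsilon^2}{8\ell}n_1+\frac{\gamma^3}{12\rho^2}n_2.$$
Then $F(x)+Y$ is a supermartingale with a bounded number of steps, so the final value satisfies $\mathbb EY\le\Delta$. Exhausting either step budget forces $Y\ge10\Delta$. Hence the algorithm succeeds with probability at least $4/5$.

**Quantum cost.** The path has length at most
$$T_1\frac\epsilon{2\ell}+T_2\frac\gamma\rho=O\Big(\frac\Delta\epsilon+\frac{\Delta\rho}{\gamma^2}\Big).$$
There are at most $T_1+T_2$ tracker calls and $T_2$ searches. Lemmas 1(a) and 2 bound the cost by
$$\tilde O\Big(\sqrt d\Big(\frac\sigma\epsilon+\frac{\ell\Delta}{\epsilon^2}+\frac{\ell\Delta\rho}{\epsilon\gamma^2}+\frac{\ell\Delta\rho^2}{\gamma^4}\Big)\Big).$$
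The third term is the geometric mean of the second and fourth. This proves Theorem 1.

**Classical cost.** Let $A$ collect the gradient steps and $M$ the curvature steps. The signs are fresh, so $M$ is a martingale whether or not a subroutine errs. Lemma 1(b) applies with $P=O(\Delta/\epsilon)$ and $V=T_2\gamma^2/\rho^2=O(\Delta/\gamma)$. Adding $T_2$ searches from Lemma 3 gives the stated bound in expectation. Halting at ten times this bound leaves success probability at least $7/10$. This proves Theorem 3. ∎

### B.5 Proof of Theorem 2

The hard function is a smoothed binary search tree. Each node tests whether a block of $x$ points toward a secret key, and each leaf gives noisy information about the next key. All nodes on one level share a block.

**Step 1: Construction.** Let $K=2^L$. The leaves are $0,\dots,K-1$ and the internal nodes are $1,\dots,K-1$. Node $v$ has level $j=j(v)$ if $v$ is an odd multiple of $2^{j-1}$. Its left subtree has leaves $v-2^{j-1},\dots,v-1$, and its right subtree has leaves $v,\dots,v+2^{j-1}-1$.

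Each internal node carries an independent hidden key $u_v\in\{\pm m^{-1/2}\}^m$ as in Lemma 6. Write $x=(w_1,\dots,w_L)$ with $w_j\in\mathbb R^m$, and ignore any remaining coordinates. Put
$$\nu(w)=\sqrt{1+\|w\|^2},\qquad p(w)=\nabla\nu(w)=w/\nu(w),\qquad R_j=2^{j/2}.$$
Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a node $v$ of level $j$, define
$$z_v=\langle u_v,w_j\rangle-\frac{\nu(w_j)}4,\qquad\pi_v=\psi\Big(\frac{z_v-1}{R_j}\Big),\qquad\Theta_v=\int_0^{z_v}\psi(y)\,\psi(R_j+2-y)\,dy.$$

Leaf $t<K-1$ carries the function $-\langle u_{t+1},p(w_{j(t+1)})\rangle$, and leaf $K-1$ carries $0$. If the children of $v$ carry $F_{\rm left}$ and $F_{\rm right}$, then $v$ carries
$$F_v=(1-\pi_v)F_{\rm left}+\pi_v(F_{\rm right}-W_{j-1})-\Theta_v,\tag{3}$$
where $W_0=2$ and $W_j=2W_{j-1}+R_j+2=O(2^j)$. By induction, functions on level $j$ take values in $[1-W_j,1]$. In particular,
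$$F_{\rm right}-W_{j-1}\le F_{\rm left}.\tag{4}$$
Finally, let $\bar F=F_{\rm root}+c_0\sum_j\nu(w_j)$ with $c_0=1/500$. Then $\bar F(0)-\inf\bar F\le W_L=O(K)$.

**Step 2: Smoothness.** We have $\|\nabla^k\nu\|=O(\nu^{1-k})$ for $1\le k\le4$. Also $\psi'(y)=O(\max\{y,0\})$ and $z_v\le\nu(w_j)$, so $\psi'((z_v-1)/R_j)=O(\nu(w_j)/R_j)$. The chain rule now gives
$$\|\nabla\pi_v\|=O(2^{-j/2}),\qquad\|\nabla^2\pi_v\|+\|\nabla^3\pi_v\|=O(2^{-j}).\tag{5}$$
The first three derivatives of $\Theta_v$ and of the leaf functions are $O(1)$.

Each derivative of (3) is a convex combination of the same derivative of the children, plus terms that differentiate $\pi_v$ or $\Theta_v$. For the gradient these terms are $O(2^{j/2})$, so $\|\nabla F_v\|=O(2^{j/2})$. For the Hessian they are $O(2^{-j/2}2^{j/2}+2^{-j}2^j+1)=O(1)$, so $\|\nabla^2F_v\|=O(j)$. For the third derivative they are $O(j2^{-j/2}+1)=O(1)$. Hence $\|\nabla^2\bar F\|$ and $\|\nabla^3\bar F\|$ are $O(L)$.

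**Step 3: A small gradient reveals the last key.** We claim that
$$z_{K-1}(x)\le0\quad\Longrightarrow\quad\|\nabla\bar F(x)\|\ge c_0/12.\tag{6}$$
Walk down from the root. Go left if $z_v\le1$, go right if $z_v\ge R_j+1$, and otherwise stop. There are two cases.

1. The walk stops at a node $v$.
2. The walk reaches a leaf $t$. Then $t\ne K-1$, since that leaf requires a right turn at node $K-1$. The last left turn was made at $v=t+1$, so $z_v\le1$.

In either case write $j=j(v)$, $w=w_j$, $u=u_v$, $\nu=\nu(w)$, $p=p(w)$ and $s=\langle u,p\rangle$. At the proper ancestors of $v$, neither $\pi$ nor $\Theta$ depends on $w$, and the values of $\pi$ give all weight to $v$.

Within $F_v$, the block $w$ occurs only in $\pi_v$, $\Theta_v$ and leaf $v-1$. Hence
$$\nabla_w\bar F=c_0p-A\Big(u-\frac p4\Big)-B\,\frac{u-sp}\nu.$$
Here $B\ge0$ is the weight of leaf $v-1$, and (4) gives $A\ge\psi(z_v)\psi(R_j+2-z_v)\ge0$. In case 1, $A\ge1$. In case 2, $B=1$ and $s\le1/4+1/\nu$.

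Test this gradient against $q=u-p/2$. Since $s^2\le\|p\|^2=1-\nu^{-2}$,
$$\langle q,u-p/4\rangle\ge\frac14,\qquad\langle q,u-sp\rangle=1-s^2-\frac s{2\nu^2}\ge\frac1{2\nu^2}.$$
Therefore
$$-\langle q,\nabla_w\bar F\rangle\ge c_0\Big(\frac12-\frac1{2\nu^2}-s\Big)+\frac A4+\frac B{2\nu^3}.$$
In case 1 the right side is at least $1/4-c_0$. In case 2 it is at least
$$\frac{c_0}4-\frac{3c_0}{2\nu}+\frac1{2\nu^3}.$$
For $\nu\ge12$ this is at least $c_0/8$. For $\nu<12$ it is at least $c_0/4$, because $1/288>3c_0/2$. Since $\|q\|\le3/2$, claim (6) follows.

**Step 4: The oracle.** Define $\bar f(x,\omega)$ by replacing $u_{t+1}$ with its sample $\hat u_{t+1}(\omega)$ in the leaf functions only. Let $P_t(x)$ be the weight of leaf $t$, which is a product of factors $\pi_v$ and $1-\pi_v$. Then
$$\bar f-\bar F=-\sum_{t<K-1}P_t\,\big\langle\hat u_{t+1}-u_{t+1},\,p(w_{j(t+1)})\big\rangle,$$
and this has mean zero.

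We have $\sum_tP_t=1$. The bounds (5) are summable over levels, so induction on the level gives $\sum_t\|\nabla P_t\|=O(1)$ and $\sum_t\|\nabla^2P_t\|=O(1)$. By Minkowski's inequality, the gradient and Hessian of $\bar f-\bar F$ have root-mean-square norm $O(\sqrt{mN})$.

Set $F=(13\epsilon/c_0)\bar F$ and $f=(13\epsilon/c_0)\bar f$. The oracle returns $g=\nabla f$ and products with $H=\nabla^2f$. For a small constant $c_1>0$, let $K$ be the largest power of two not exceeding $c_1/\epsilon$, and put
$$m=\min\{\lfloor d/L\rfloor,\lfloor c_1/\epsilon^2\rfloor\},\qquad N=\lfloor c_1/(\epsilon^2m)\rfloor.$$
Since $\epsilon L\to0$, Assumptions 1 and 2 and (H) hold for small $\epsilon$. Integrating the Hessian along segments gives (S). By (6), every point with $\|\nabla F\|\le\epsilon$ has $z_{K-1}>0$.

**Step 5: The keys must be learned in order.** Let $O$ be the true oracle. Let $O_t$ be the oracle obtained by replacing $\pi_v$ and $\Theta_v$ with zero for all $v\ge t$. The two agree at every $x$ with $z_v(x)\le0$ for all $v\ge t$.

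Under $O_t$, only leaves below $t$ have nonzero weight. Thus $O_t$ does not depend on keys after $t$, and it depends on key $t$ only through $\hat u_t(\omega)$.

Let $Q_0=\lfloor m\sqrt N/768\rfloor$, and consider an algorithm with $Q=(K-1)Q_0$ queries. Defer all its measurements to the end. In the *hybrid run*, answer the $t$-th group of $Q_0$ queries with $O_t$.

Suppose we measure the query point just before a query in group $t$ of this run. The event $z_v>0$ implies $\langle u_v,w_{j(v)}\rangle>\|w_{j(v)}\|/4$. For $v=t$, Lemma 6, applied conditionally on the earlier keys, bounds its probability by $e^{-m/128}$. For $v>t$, the same lemma applies with no queries. So the expected squared amplitude on points where $O$ and $O_t$ differ is at most $Ke^{-m/128}$.

Replace the hybrid queries by true ones, one at a time, starting from the last. By the triangle and Jensen inequalities, the two final states are at expected distance at most $2Q\sqrt K\,e^{-m/256}$. In the hybrid run, the output has $z_{K-1}>0$ with probability at most $e^{-m/128}$, again by Lemma 6. The true run therefore succeeds with average probability at most
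$$e^{-m/128}+4Q\sqrt K\,e^{-m/256}.$$
Here $Q$ and $K$ are polynomial in $1/\epsilon$. The probability is thus below $2/3$ when $d\ge C\log^2(1/\epsilon)$ with $C$ large. Finally, $Q=\Omega(Km\sqrt N)=\Omega(\sqrt m\,\epsilon^{-2})$. ∎

### B.6 Proof of Theorem 4

Theorem 2 gives $\Omega(\epsilon^{-3})$, so it remains to prove $\Omega(\gamma^{-5})$.

**The function.** Fix bounded nonnegative smooth functions $\Gamma,\Phi$ on $\mathbb R$, with bounded derivatives up to order three, such that:

- $\Gamma$ vanishes on $[-1/2,1/2]$, is convex on $[-1,1]$, and is at least $1$ outside $(-1,1)$.
- $\Phi''\ge1$ on $[-1,1]$.

Let $u_1,\dots,u_K$ be uniformly random orthonormal vectors. Put $z_0=1$ and $z_i=\langle u_i,x\rangle$. With $\psi$ as above, define
$$\phi_i(x)=-\psi(2-\|x\|/K)\,\Gamma(z_{i-1})\Phi(z_i),\qquad\bar F(x)=\frac{\|x\|^2}4+\sum_{i=1}^K\phi_i(x).$$
Each $z_i$ occurs in at most two terms, and the $k$-th derivative of the cutoff is $O(K^{-k})$. Hence the initial gap is $O(K)$, and the second and third derivatives of $\bar F$ are $O(1)$.

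If $\|x\|\ge K$, then $\|\nabla\bar F(x)\|\ge K/2-O(\sqrt K)$. If $\|x\|<K$ and $|z_K|<1$, take the first $i$ with $|z_i|<1$. The curvature along $u_i$ is then at most $1/2-\Gamma(z_{i-1})\Phi''(z_i)\le-1/2$.

**The oracle.** Let $i(x)$ be the largest index with $|z_i|>1/2$. All derivatives of $\phi_i$ vanish at $x$ when $i>i(x)+1$. The oracle draws $\xi\sim\mathrm{Bernoulli}(\beta)$. It returns the gradient and Hessian of $\bar F$, with the contribution of $\phi_{i(x)+1}$ multiplied by $\xi/\beta$ (take $\phi_{K+1}=0$). Both are unbiased, with mean squared error $O(1/\beta)$.

Set $F(x)=3\gamma h^2\bar F(x/h)$, with $h\asymp\gamma$, $\beta\asymp\gamma^2$ and $K\asymp\gamma^{-3}$. For suitable constants and small $\gamma$, Assumptions 1 and 2 and (H) hold. Moreover, for $\epsilon\le1$, every $(\epsilon,\gamma)$-SOSP satisfies $\|x\|<K$ and $|z_K|\ge1$ in the unscaled coordinates.

**The query bound.** Consider $Q\le K/(4\beta)$ queries, and let $n$ count the earlier queries with $\xi=1$. A simulated oracle computes $i(x)$ using only indices up to $n$, and omits the terms beyond $i(x)+1$. Given the coins and the algorithm's randomness, each simulated query point depends only on $u_1,\dots,u_n$. The same holds for the output.

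If such a point has norm at most $2K$, concentration on the sphere gives
$$\Pr(|z_i|>1/2)\le2e^{-(d-K)/(32K^2)}\qquad\text{for each }i>n.$$
Beyond norm $2K$, the answers do not depend on the $u_i$. For polynomially large $d$, a union bound shows that, with probability $0.9$, the simulation agrees with the true run and its output is not an SOSP unless $n\ge K$. Markov's inequality gives $\Pr(n\ge K)\le1/4$. Hence $\Omega(K/\beta)=\Omega(\gamma^{-5})$ queries are necessary. ∎

## C Auxiliary Lemmas

**Lemma 4.** *For a fixed unit vector $u\in\mathbb R^d$ and a uniformly random unit vector $v$, $\Pr(|\langle u,v\rangle|\ge1/(2\sqrt d))\ge3/16$.*

*Proof.* Apply the Paley–Zygmund inequality, using $\mathbb E\langle u,v\rangle^2=1/d$ and $\mathbb E\langle u,v\rangle^4\le3/d^2$. ∎

**Lemma 5.** *Let $X\in\mathbb R^d$ have mean $\mu$ and variance at most $s^2$. Let $a>0$ and $\delta\in(0,1)$.*

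*(a) From $O((1+s^2/a^2)\log(2/\delta))$ samples, one can compute $\hat\mu$ with $\|\hat\mu-\mu\|\le a$ with probability at least $1-\delta$.*

*(b) With $\tilde O(1+\sqrt d\,s/a)$ quantum queries, one can compute $\hat\mu$ with the following property. For each fixed unit $u$, with probability at least $1-\delta$, both $\|\hat\mu-\mu\|\le a$ and $|\langle u,\hat\mu-\mu\rangle|\le a/\sqrt d$.*

*Proof.* (a) Form $O(\log(2/\delta))$ batch means, each within $a/3$ of $\mu$ with probability $3/4$. With probability $1-\delta$, a strict majority are this close. Output a batch mean that is within $2a/3$ of a strict majority.

(b) We use two standard facts. Let $U$ be a unitary, controlled on $y$, that sets a flag qubit to $1$ with probability $p(y)$. Uses of $U$ include uses of its inverse.

- *Linear amplitude amplification* (Gilyén et al., 2019b). If $k\ge1$ and $k^2p(y)\le1/4$ for all $y$, then $O(k\log(2k/\xi))$ uses of $U$ produce a flag with probability within $\xi$ of $k^2p(y)$.
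- *Phase conversion* (Gilyén et al., 2019a). The map $|y\rangle\mapsto e^{itp(y)}|y\rangle$ can be implemented to error $\xi$ with $O((1+|t|)\log((2+|t|)/\xi))$ uses of $U$.

Use (a) to estimate $\mu$ within $s$, with failure probability $\delta/4$. Subtract this estimate and divide by $2s$. We may then assume $\mathbb E\|X\|^2\le1$, and the directional target becomes $b=a/(2s\sqrt d)$. If $b>1$, the first estimate already suffices. Otherwise put
$$J=\lceil\log_2(2/b)\rceil,\qquad\tau=\frac{\sqrt{2\ln(8(d+1)/\delta)}}b,\qquad\beta=\sqrt{2\ln(32\tau/\delta^2)}.$$
The truncated mean $\mu'=\mathbb E[X\mathbf 1\{\|X\|\le2^J\}]$ is within $2^{-J}\le b/2$ of $\mu$.

*A phase oracle.* Let $\mathcal S_0=\{\|X\|\le1\}$, and let $\mathcal S_j=\{2^{j-1}<\|X\|\le2^j\}$ for $1\le j\le J$. Define
$$p_j^\pm(y)=\mathbb E\Big[\mathbf 1_{\mathcal S_j}\min\Big\{1,\frac{(\pm\langle y,X\rangle)_+}{\beta2^j}\Big\}\Big],\qquad\varphi(y)=\sum_{j=0}^J\beta2^j\big(p_j^+(y)-p_j^-(y)\big).$$
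Each $p_j^\pm(y)$ is a flag probability obtainable with $O(1)$ queries. It is at most $4^{1-j}$ by Markov's inequality.

Let $k_j=\max\{1,2^{j-2}\}$, and amplify by $k_j$ when $j>2$. Then convert to a phase with $|t|=\tau\beta2^j/k_j^2\le16\tau\beta2^{-j}$. Each shell costs $\tilde O(2^j+\tau\beta)=\tilde O(1/b)$ queries. With $\xi$ inverse polynomial in $\tau\beta J/\delta$, this implements $|y\rangle\mapsto e^{i\tau\varphi(y)}|y\rangle$ to error $\delta/4$.

*Reading the mean.* Apply this map to the state with amplitude proportional to $e^{-\|y\|^2/4}$, whose position distribution is $\mathcal N(0,I)$. For a standard normal $Z$,
$$\mathbb E_y|\varphi(y)-\langle y,\mu'\rangle|\le\mathbb E\|X\|\cdot\mathbb E(|Z|-\beta)_+\le e^{-\beta^2/2}.$$
Since $|e^{i\alpha}-e^{i\alpha'}|^2\le2|\alpha-\alpha'|$, replacing $\varphi(y)$ by $\langle y,\mu'\rangle$ changes the state by at most $\delta/4$.

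For the resulting ideal state, a Fourier transform and a measurement give a sample from $\mathcal N(\tau\mu',I/4)$. Output this sample divided by $\tau$. With probability at least $1-\delta/4$, its deviation from $\mu'$ is at most $b/2$ along $u$ and along every coordinate axis. The error is then at most $b$ along $u$ and at most $b\sqrt d$ in norm. The failure probabilities and state errors sum to at most $\delta$. ∎

A *hidden key* consists of independent uniform pairs $(y_i,k_i)\in\{\pm1\}\times[N]$ for $i\in[m]$. Its value is $u=y/\sqrt m$. For a uniform seed $\omega=(i,k)\in[m]\times[N]$, its sample is
$$\hat u(\omega)=\sqrt m\,N\,y_i\,\mathbf 1\{k=k_i\}\,e_i.$$
Thus $\mathbb E_\omega\hat u=u$ and $\mathbb E_\omega\|\hat u\|^2=mN$.

**Lemma 6.** *Suppose a quantum algorithm starts in a state independent of a hidden key and makes $Q\le m\sqrt N/768$ queries. Suppose each query is controlled on $\omega$ and depends on the key only through $\hat u(\omega)$. Then its output $w\in\mathbb R^m$ satisfies $\Pr(\langle u,w\rangle>\|w\|/4)\le e^{-m/128}$.*

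*Proof.* Store each pair $(y_i,k_i)$ in its own register, initially in uniform superposition. Let $E_i$ project register $i$ onto this state. Put $S_i=E_i+2(I-E_i)$ and $S=\bigotimes_iS_i$. The initial joint state $\Psi$ has $\|S\Psi\|=1$, and the algorithm's own unitaries commute with $S$.

*One query.* On the seed $(i,k)$, a query has the form
$$O=U_0\otimes I+\sum_\pm(U_\pm-U_0)\otimes\Pi_\pm.$$
Here $U_0$ and $U_\pm$ are unitaries, and $\Pi_\pm$ projects register $i$ onto $(\pm1,k)$. For either projector,
$$S_i\Pi S_i^{-1}-\Pi=(I-E_i)\Pi E_i-\tfrac12E_i\Pi(I-E_i).$$
This block off-diagonal operator has norm at most $\|\Pi E_i\|=(2N)^{-1/2}$. Hence $\|SOS^{-1}\|\le1+3/\sqrt N$. The final state therefore satisfies $\|S\Psi\|^2\le e^{6Q/\sqrt N}\le e^{m/128}$.

*Success probability.* For fixed $w$, let $\mathcal A$ be the set of sign vectors $y$ with $\langle u,w\rangle>\|w\|/4$. By Hoeffding's inequality, it has measure at most $e^{-m/32}$.

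Let $T_\vartheta$ be the Boolean noise operator with correlation $\vartheta$, acting on the signs. Each $E_i$ is dominated by the projector that averages over $y_i$ alone, so $S^{-2}\preceq T_{1/4}\otimes I$. The hypercontractive inequality $\|T_{1/2}f\|_4\le\|f\|_2$ (O'Donnell, 2014, Chapter 9) and Hölder's inequality give $\|\mathbf 1_{\mathcal A}T_{1/2}\|\le e^{-m/128}$. Consequently
$$\|\mathbf 1_{\mathcal A}S^{-1}\|^2\le\|\mathbf 1_{\mathcal A}T_{1/4}\mathbf 1_{\mathcal A}\|\le e^{-m/64}.$$
This holds for every value of the output register. The success probability is thus at most $e^{-m/64}\|S\Psi\|^2\le e^{-m/128}$. ∎
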